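\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pc}{\bm{c}}
\newcommand{\px}{\bm{x}}
\newcommand{\pd}{\bm{d}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\OneSol}{H$_1$}

\title{Approximation Thresholds for Robust Interpretable Surrogates under a Global Budget Proportional to the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shallow decision tree that maps observed costs to solutions is an interpretable replacement for a solver. Goerigk, Hartisch and Merten train such trees against an adversary who perturbs the observations, and they ask for performance guarantees.

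We answer this question for their global budget $\Gamma=\lambda DNM$, where $D$ is the depth, $N$ the number of samples and $M$ the largest range of a cost coefficient. We assume that costs are nonnegative, that $D$ and $\lambda\in(0,1/4)$ are fixed, and that $N$ is large compared to $1/\lambda$. For shortest paths in grids, the approximation threshold is exactly $1/(4\lambda)$, unless P${}={}$NP. It is reached by using a single solution and no tree. For spanning trees, and for matroids in general, a new algorithm does exponentially better as $\lambda\to0$. For small $\lambda$, its factor is the conditional value-at-risk of a Poisson variable with mean one at tail probability $\lambda/2^{D-1}$, which grows like $\ln(1/\lambda)/\ln\ln(1/\lambda)$. Unless P${}={}$NP, this is optimal for spanning trees up to an additive term that vanishes as $\lambda\to0$. If the budget is an arbitrary part of the input, the exact problem is $\Sigma_2^p$-hard, even for one split.
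\end{abstract}

\section{Introduction}

\subsection{Motivation}

People who carry out an optimized plan often want to see how it follows from the data. The framework of \cite{GH23} gives them a small decision tree. Its inner nodes compare single cost coefficients with thresholds, and its leaves hold feasible solutions. If a coefficient is measured incorrectly, the user may arrive at the wrong leaf and still has to pay the true costs. Goerigk, Hartisch and Merten \cite{GHM24} therefore optimize the tree against worst-case measurement errors. These errors are bounded either for each sample separately, or by one global budget that all samples share.

The global budget is the more difficult case in their experiments. From relative budget $\lambda=0.05$ onwards, their exact method solves none of their instances within an hour, although each has only five samples on a $4\times4$ grid. They propose heuristics and leave approximation guarantees as an open problem. They also ask how much a tree gains over their baseline \OneSol, which always returns the same solution.

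We determine how large this gain can be, and how much of it an efficient algorithm can secure. The first answer is a bound that holds for every underlying problem. The second differs exponentially between shortest paths and spanning trees.

\subsection{Motivating Example}

Consider five parallel edges $e,A,A',B,B'$, of which one must be chosen. There are two groups of $50$ samples. Edge $e$ costs $20$ in the first group and $40$ in the second. Edges $A$ and $A'$ are free in the first group. In the second group, $A$ always costs $1$, while $A'$ costs $10$ in five samples and nothing in the others. Edges $B$ and $B'$ are defined in the same way with the groups exchanged. The best single solution has total cost $50$.

Now split on whether the observed cost of $e$ is at most $30$, and give the adversary a budget of $100$. At most ten samples can be pushed across the threshold. With $A$ and $B$ in the leaves, the worst-case cost is $10$. With $A'$ and $B'$, five moves already cause a cost of $50$, and the tree is worthless.

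Group averages do not distinguish $A$ from $A'$. A leaf needs a solution whose cost is spread evenly over the samples that might arrive there by mistake. We will see that the approximability of the problem is governed by how evenly an efficient algorithm can spread this cost.

\subsection{Related Work}

Interpretable surrogates were introduced in \cite{GH23} and extended to general features in \cite{GHMS24}. For the robust version, \cite{GHM24} shows that \OneSol{} is optimal if $\lambda>1$, and that choosing the leaves of a given tree is NP-hard. Robust classification trees are computed by integer programming or satisfiability solvers in \cite{VV22}, and by integer programming with a shared budget in \cite{JAGV23}. These methods do not come with polynomial running times. Dynamic programming requires an objective that separates over subtrees \cite{LWD23}, whereas a shared budget couples all leaves.

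Our analysis leads to the conditional value-at-risk (CVaR) of a solution over a list of scenarios \cite{RU02}. At tail probability $\beta$, optimizing for the average scenario is a $1/\beta$-approximation, as a special case of a bound for ordered weighted averages \cite{KZ15}. We show along the way that this is optimal for shortest paths.

Several of our tools have clear predecessors. Enumerating the multiplier of a budget constraint goes back to \cite{BS03}, and cutting costs at a threshold is common in ordered optimization \cite{CS19}. We use swap rounding \cite{CVZ10}. Comparison with a Poisson variable is the basis of the rounding results in \cite{MS18}. Matching Poisson lower bounds are known for separable congestion costs \cite{PG21}, and our gadget follows Feige's partition systems \cite{F98}. Recursive substitution of edges was used for min-max shortest paths in \cite{KZ09}, and for $\ell_p$-objectives in \cite{CMM25}. The latter is the closest precedent for Lemma~\ref{lem:branch}. These works optimize one solution and involve neither a decision tree nor perturbed observations.

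\subsection{Contribution and Structure of the Paper}

\paragraph{Contribution of this paper.}
Let costs be nonnegative, and fix $D\ge1$ and $\lambda\in(0,1/4)$. Let $\pi(\beta)$ be the mean of the upper $\beta$-tail of a Poisson variable with mean one. In the first two items, the guarantees hold up to a factor $1+O(\epsilon)$ if $N\ge1/(\epsilon\lambda)$, and the lower bounds hold for arbitrarily large $N$.
\begin{enumerate}
\item For every underlying problem, \OneSol{} is a $1/(4\lambda)$-approximation. For shortest paths in grids, it is NP-hard to tell whether some tree reduces the cost of \OneSol{} by this entire factor, or whether no decision rule of any kind reduces it at all (Theorems~\ref{thm:one} and~\ref{thm:path}).
\item For matroids, including selection and spanning tree problems, we compute a tree of depth at most $D$ with approximation factor $\max\{2^D,\pi(\lambda/2^{D-1})\}$. For spanning trees, it is NP-hard to beat $\pi(\lambda/2^{D-1})-o(1)$, where $o(1)$ refers to $\lambda\to0$ (Theorems~\ref{thm:alg} and~\ref{thm:matroid}).
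\item For unrestricted budgets, the exact problem is $\Sigma_2^p$-hard. It has no compact mixed-integer formulation unless the polynomial hierarchy collapses (Theorem~\ref{thm:sigma}).
\end{enumerate}
For depth two, the guarantees compare as follows.
\begin{center}
\begin{tabular}{l|ccc}
$\lambda$ & $0.05$ & $0.01$ & $0.001$\\\hline
shortest paths & $5$ & $25$ & $250$\\
matroids & $4$ & $4.87$ & $6.19$
\end{tabular}
\end{center}

\paragraph{Course of the work.}
Section~\ref{sec:problem} states the problem and relaxes the adversary. Section~\ref{sec:alg} proves the guarantees, and Section~\ref{sec:complexity} proves the lower bounds. Section~\ref{sec:conclusion} lists what remains open.

\section{Robust Interpretable Surrogates}\label{sec:problem}

\subsection{Problem Formulation and Uncertainty Set}

We write $[N]=\{1,\dots,N\}$ and $z^+=\max\{z,0\}$. We are given feasible solutions $\X\subseteq\{0,1\}^n$ and nonnegative rational samples $\pc_1,\dots,\pc_N$. The \emph{range} of item $i$ is the interval $[\min_jc_{j,i},\max_jc_{j,i}]$. Let $M>0$ be the largest length of a range.

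A \emph{tree} $T:\R^n\to\X$ has depth at most $D$, and hence at most $K=2^D$ leaves. An inner node sends an observation $\hat\pc$ to the left if $\hat c_i\le\theta$ and to the right otherwise, where $\theta$ is any real number in the range of item $i$. Leaf $k$ holds a solution $\px_k\in\X$. The robust interpretable tree problem of \cite{GHM24} with a global budget is
\begin{equation}\tag{RIT}\label{RIT}
\OPT=\min_T\val(T),\qquad
\val(T)=\max\Big\{\sum_{j\in[N]}\pc_j^\top T(\pc_j+\bm\xi_j):\sum_{j\in[N]}\|\bm\xi_j\|_1\le\Gamma\Big\}.
\end{equation}
As in the second and third experiment of \cite{GHM24}, we write
\[\Gamma=\lambda DNM.\]
Except in Theorem~\ref{thm:sigma}, $\lambda$ is a rational number in $(0,1/4)$. The value of \OneSol{} is $H=\min_{\px\in\X}\sum_j\pc_j^\top\px$. Clearly, $\OPT\le H$.

For a nonnegative random variable $Z$ and $\beta\in(0,1)$, we use the two standard representations
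\[
\CVaR_\beta(Z)=\min_{t\ge0}\Big(t+\frac{\E(Z-t)^+}{\beta}\Big)
=\max\Big\{\frac{\E[wZ]}{\beta}:0\le w\le1,\ \E w\le\beta\Big\}.
\]
The maximum is attained by a function of $Z$. If $Z$ is integral, the minimum is attained at an integer. Let $P$ be Poisson with mean one, and put
\[\psi(t)=\E(P-t)^+,\qquad \pi(\beta)=\CVaR_\beta(P)\in[1,1/\beta].\]
For integers $t\ge0$, we have $e^{-1}/(t+1)!\le\psi(t)\le\E\binom{P}{t+1}=1/(t+1)!$. Stirling's formula thus gives $\pi(\beta)\sim\ln(1/\beta)/\ln\ln(1/\beta)$ as $\beta\to0$.

\subsection{Relaxing the Adversary Problem}

The \emph{cell} of a node is the set of observations that reach it. Leaves with empty cells are ignored. Let $\rho_{jk}$ be the $\ell_1$-distance from $\pc_j$ to the cell of leaf $k$. A cell restricts at most $D$ coordinates, so $\rho_{jk}\le DM$. The adversary can realize an assignment of samples to leaves if its total distance is less than $\Gamma$, and only if it is at most $\Gamma$. For $G\ge0$, define
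\[
F(T,G)=\max\Big\{\sum_{j,k}(\pc_j^\top\px_k)y_{jk}:\ \sum_{j,k}\rho_{jk}y_{jk}\le G,\ \sum_ky_{jk}\le1\ \forall j,\ \bm y\ge0\Big\},
\]
and let $F(T)=F(T,\Gamma)$. Scaling $\bm y$ and linear programming duality give, respectively,
\begin{align}
F(T,\sigma G)&\ge\sigma F(T,G)\qquad\text{for }\sigma\in[0,1],\label{eq:scale}\\
F(T)&=\min_{\mu\ge0}\Big(\mu\Gamma+\sum_j\max_k(\pc_j^\top\px_k-\mu\rho_{jk})^+\Big).\label{eq:dual}
\end{align}

\begin{lemma}\label{lem:relax}
Every tree satisfies $\big(1-\frac1{\lambda N}\big)F(T)\le\val(T)\le F(T)$.
\end{lemma}

\begin{proof}
The upper bound is immediate. For the lower bound, we may assume $\lambda N>1$. Let $0\le G<\Gamma-DM$. Every sample has a leaf at distance zero, and costs are nonnegative, so we may require $\sum_ky_{jk}=1$ in $F(T,G)$. A basic optimal solution has at most $N+1$ positive variables. Hence at most one sample is divided between leaves. Assign it entirely to the most expensive of these leaves. The cost does not decrease, and the total distance is at most $G+DM<\Gamma$. Thus $\val(T)\ge F(T,G)\ge(G/\Gamma)F(T)$. Now let $G$ tend to $\Gamma-DM$.
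\end{proof}

The constants in our two guarantees come from the following facts about distances to leaves.

\begin{lemma}\label{lem:geo}
In every tree,
\begin{itemize}
\item[(a)] some leaf $k$ satisfies $\sum_j\rho_{jk}\le DNM/4$;
\item[(b)] every sample $j$ satisfies $\sum_k\rho_{jk}\le KDM/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a node with a nonempty cell and split $(i,\theta)$. If one child has an empty cell, passing to the other changes no distance. Otherwise, let $z_j$ be the $i$th coordinate of the point closest to $\pc_j$ in the closure of the node's cell. It lies in the range $[l,u]$ of item $i$. Passing to the left child increases the distance of sample $j$ by $(z_j-\theta)^+$, and passing to the right child increases it by $(\theta-z_j)^+$.

Let $q$ be the fraction of samples with $z_j>\theta$. The two average increases are at most $q(u-\theta)$ and $(1-q)(\theta-l)$. The product of these bounds is at most $M^2/16$, so one of them is at most $M/4$. Always following such a child proves (a).

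For a fixed sample, only one of the two increases can be positive, and it is at most $M$. There are at most $2^d$ nodes at depth $d$, and a child of such a node has at most $2^{D-d-1}$ leaves below it. Summing over $d=0,\dots,D-1$ proves (b).
\end{proof}

\section{Approximation Algorithms}\label{sec:alg}

\subsection{Baseline \OneSol: Single Solution}

\begin{theorem}\label{thm:one}
For any $\X$, nonnegative costs and $\lambda\in(0,1/4)$, every tree satisfies $F(T)\ge4\lambda H$. Consequently,
\[4(\lambda-1/N)\,H\le\OPT\le H.\]
For $\epsilon\in(0,1)$ and $N\ge1/(\epsilon\lambda)$, \OneSol{} therefore has approximation factor $\frac{1}{(1-\epsilon)4\lambda}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:geo}(a), all samples can be assigned to one leaf with total distance at most $\Gamma/(4\lambda)$. Hence $F(T,\Gamma/(4\lambda))\ge H$. Apply \eqref{eq:scale} and Lemma~\ref{lem:relax}.
\end{proof}

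\subsection{Matroids: Price the Budget, Balance the Leaves}

Now let $\X$ be the set of bases of a matroid with a polynomial-time independence test. Once $\mu$ is fixed in \eqref{eq:dual}, sample $j$ contributes at leaf $k$ only what exceeds the allowance $\mu\rho_{jk}$. The next lemma finds a base with small excess if all allowances are enlarged by a common factor.

\begin{lemma}\label{lem:leaf}
Given rationals $\tau_1,\dots,\tau_N\ge0$ and $\epsilon>0$ and an integer $t\ge0$, one can compute, in time polynomial in the input size and $1/\epsilon$, a base $\px$ with
\[
\sum_j\big(\pc_j^\top\px-(t+\epsilon)\tau_j\big)^+\le\min_{\px'\in\X}\sum_j(\pc_j^\top\px'-\tau_j)^++\psi(t)\sum_j\tau_j.
\]
\end{lemma}

\begin{proof}
Let $a_{j,i}=\min\{c_{j,i},\tau_j\}$. Every binary $\px$ satisfies
\begin{equation}\label{eq:cut}
(\pc_j^\top\px-\tau_j)^+=(\pc_j-\bm a_j)^\top\px+(\bm a_j^\top\px-\tau_j)^+,
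\end{equation}
because $\bm a_j^\top\px\ge\tau_j$ whenever the first term on the right is positive. Minimize the sum of the right-hand sides over the base polytope. An optimal point $\bar\px$ can be found in polynomial time, as a convex combination of at most $n+1$ bases \cite{GLS88}. By \eqref{eq:cut}, its value $L$ is at most the minimum in the claim.

Let $\sigma_j\in[0,1]$ be maximal with $\sigma_j\bm a_j^\top\bar\px\le\tau_j$. Then $\sum_j(\pc_j-\sigma_j\bm a_j)^\top\bar\px=L$. Obtain $\bm v_j$ by rounding the entries of $\sigma_j\bm a_j/\tau_j$ down to multiples of $\epsilon/n$, and let $\bm v_j=\bm0$ if $\tau_j=0$. We have $\bm v_j\in[0,1]^n$ and $\bm v_j^\top\bar\px\le1$. For binary $\px$, the left-hand side of the claim is at most
\[
f(\px)=\sum_j\Big((\pc_j-\sigma_j\bm a_j)^\top\px+\tau_j(\bm v_j^\top\px-t)^+\Big).
\]
For $\bm z\in[0,1]^n$, let $\tilde f(\bm z)=\E f(\bm X)$, where the $X_i$ are independent Bernoulli variables with means $z_i$. Each $\bm v_j^\top\bm X$ takes at most $n^2/\epsilon+1$ values, so $\tilde f$ can be evaluated exactly by convolution.

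We first bound $\tilde f(\bar\px)$. Replace $v_{j,i}X_i$ by a Bernoulli variable of the same mean, and then by a Poisson variable of that mean. Neither step decreases the expectation of a convex function. Indeed, such a function lies below its secant through $0$ and $1$ on $[0,1]$, and above it at all integers. We apply these replacements to the independent summands one at a time. The resulting sum is Poisson with mean at most one. Hence
\[\tilde f(\bar\px)\le L+\psi(t)\sum_j\tau_j.\]

It remains to round $\bar\px$ without increasing $\tilde f$, which we do by swap rounding \cite{CVZ10}. A convex function of a nonnegative linear form is supermodular. The multilinear function $\tilde f$ therefore has nonnegative mixed second derivatives, and it is concave along the difference of any two unit vectors. Take two distinct bases $B,B'$ of the convex combination. By symmetric exchange, there are $i\in B\setminus B'$ and $i'\in B'\setminus B$ such that $B-i+i'$ and $B'-i'+i$ are bases. Making the exchange only in $B$, or only in $B'$, moves the current point in opposite directions along such a line. One of the two moves does not increase $\tilde f$, and we make it. After at most $n$ moves, the two bases agree and can be merged. After at most $n$ merges, we have a base $\px$ with $f(\px)\le\tilde f(\bar\px)$.
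\end{proof}

We now describe the algorithm. Put $\beta=2\lambda/K$. If $H=0$, we return \OneSol. Otherwise, we divide the range of each item into $\lceil1/(\epsilon\lambda)\rceil$ equal parts and allow their endpoints as thresholds. For every integer $t\in[0,1/\beta]$ and every multiple $\mu$ of $\epsilon\lambda H/\Gamma$ in $[0,3H/\Gamma]$, we do the following.
\begin{enumerate}
\item For each nonempty cell $C$ defined by at most $D$ allowed splits, apply Lemma~\ref{lem:leaf} with $\tau_j=\mu\operatorname{dist}_1(\pc_j,C)$. Let $\px_C$ be the resulting base, and let $g(C)=\sum_j(\pc_j^\top\px_C-(t+\epsilon)\tau_j)^+$. Empty cells have $g(C)=0$.
\item Find a tree that minimizes the sum of $g$ over its leaves, by recursing on the two children of each possible split. Place $\px_C$ in the leaf with cell $C$.
\item Record this tree together with the bound $(t+\epsilon)\mu\Gamma+\sum_Cg(C)$, where the sum runs over its leaves.
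\end{enumerate}
We return the tree with the smallest recorded bound.

\begin{theorem}\label{thm:alg}
Let $\X$ be the set of bases of a matroid. Let costs be nonnegative, $\lambda\in(0,1/4)$, $\epsilon\in(0,1/10]$ and $N\ge1/(\epsilon\lambda)$. The algorithm is deterministic, runs in time $(n/(\epsilon\lambda))^{O(D)}$ times a polynomial in the input size, and returns a tree $T$ of depth at most $D$ with
\[\val(T)\le(1+5\epsilon)\max\big\{2^D,\ \pi(\lambda/2^{D-1})\big\}\,\OPT.\]
\end{theorem}

\begin{proof}
The running time follows by counting cells and parameter values. By \eqref{eq:dual} with multiplier $(t+\epsilon)\mu$, each recorded bound is at least the value of its tree. It thus suffices to show that one recorded bound is small.

Let $T^*$ be optimal, and obtain $T'$ by rounding all its thresholds down to allowed values. The rounding is monotone, so empty cells stay empty. For the cells that remain nonempty, each distance changes by at most $D\epsilon\lambda M=\epsilon\Gamma/N$. By \eqref{eq:scale} and Lemma~\ref{lem:relax},
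\[
F(T')\le F(T^*,(1+\epsilon)\Gamma)\le\frac{1+\epsilon}{1-\epsilon}\OPT\le2H.
\]
From now on, $\px_k$ and $\rho_{jk}$ refer to $T'$. An optimal multiplier in \eqref{eq:dual} is at most $2H/\Gamma$. Round it up to a value $\mu$ that the algorithm tries, and put $U=\sum_j\max_k(\pc_j^\top\px_k-\mu\rho_{jk})^+$. Theorem~\ref{thm:one} gives
\[\mu\Gamma+U\le F(T')+\epsilon\lambda H\le(1+\epsilon)F(T').\]

Choose an integer $t$ with $t+\psi(t)/\beta=\pi(\beta)$. It satisfies $t\le1/\beta$. By Lemma~\ref{lem:leaf}, the cell $C_k$ of leaf $k$ has $g(C_k)\le U+\psi(t)\mu\sum_j\rho_{jk}$. Lemma~\ref{lem:geo}(b) gives $\sum_{j,k}\rho_{jk}\le KDNM/2=\Gamma/\beta$. The splits of $T'$ are a candidate in Step 2, so the bound recorded for $(t,\mu)$ is at most
\[
\Big(t+\epsilon+\frac{\psi(t)}\beta\Big)\mu\Gamma+KU
\le\max\{K,\pi(\beta)+\epsilon\}(\mu\Gamma+U)
\le\frac{(1+\epsilon)^3}{1-\epsilon}\max\{K,\pi(\beta)\}\OPT.
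\]
The last fraction is at most $1+5\epsilon$.
\end{proof}

\section{Complexity}\label{sec:complexity}

We first show that evenly spread solutions are hard to find, and then transfer this to \eqref{RIT}. All graphs are directed from a source to a sink. A \emph{chain} is a series composition of bundles of parallel edges. Its source--sink paths are exactly the spanning trees of the underlying undirected graph.

\begin{definition}
A \emph{load system} is a two-terminal series-parallel graph with nonnegative edge vectors $\pd_\omega$, indexed by a finite set $\Omega$, such that $\E\,\pd_\omega^\top\px=1$ for every source--sink path $\px$. Here, $\omega\in\Omega$ is uniform. We call $\pd_\omega^\top\px$ the \emph{load} of $\px$. A path is \emph{flat} if its load is $1$ for every $\omega$.
\end{definition}

\begin{lemma}\label{lem:branch}
For every $\delta>0$, it is NP-hard to distinguish load systems with a flat path from those in which every path has positive load with probability at most $\delta$.
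\end{lemma}

\begin{proof}
By the PCP theorem \cite{ALMSS98}, there is $\eta>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\eta$-fraction of the clauses. Each clause has three distinct variables.

Let $G_1$ be a chain with one bundle for each variable and one for each clause. The edges of a bundle are the two values of the variable or the seven satisfying assignments of the clause. An element of $\Omega_1$ consists of a clause, a variable $v$ in it, and a bit $b$. It puts load $1$ on the edges of that clause which set $v=b$, and on the edge of $v$ with value $1-b$. All other loads are zero.

If the two relevant edges of a path agree on $v$, its load is $1$. Otherwise, the load is $0$ for one value of $b$ and $2$ for the other. Thus $G_1$ is a load system, and a satisfying assignment gives a flat path. In the negative case, every path has loads $0$ and $2$ with the same probability $p\ge\eta/6$.

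Obtain $G_{h+1}$ by replacing each edge $e$ of $G_1$ with a copy of $G_h$, and let $\Omega_{h+1}=\Omega_1\times\Omega_h\times\Omega_h$. Under $(\omega,\omega',\omega'')$, edge $f$ in the copy for $e$ has load $d_{\omega,e}d_{\omega',f}$ if $e$ belongs to a clause, and $d_{\omega,e}d_{\omega'',f}$ if $e$ belongs to a variable. By induction, every path has mean load $1$, and flat paths exist in the positive case.

In the negative case, let $s_h\in(0,1]$ be the largest probability with which a path in $G_h$ has positive load. Fix a path in $G_{h+1}$ and condition on $\omega$. If two of its outer edges are loaded, their inner loads are independent. The path therefore has positive load with probability at most
\[(1-2p)s_h+p(2s_h-s_h^2)\le s_h-\tfrac\eta6s_h^2.\]
Hence $1/s_{h+1}\ge1/s_h+\eta/6$, and $s_h\le\delta$ for $h=1+\lceil6/(\eta\delta)\rceil$. Since $h$ is constant, the construction has polynomial size.
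\end{proof}

\begin{lemma}\label{lem:poisson}
For all $\beta,\delta\in(0,1)$, it is NP-hard to distinguish load systems on chains that have a flat path from those with the following property. For every path $\px$, there is $w:\Omega\to[0,1]$ with $\E w\le\beta$ such that every subset $\px'$ of the edges of $\px$ satisfies
\[\E\big[w(\omega)\,\pd_\omega^\top\px'\big]\ge(1-\delta)\,\beta\pi(\beta)\,\big(\E\,\pd_\omega^\top\px'-\delta\big).\]
\end{lemma}

\begin{proof}
Let $Y$ be binomial with $B$ trials and success probability $1/B$. For each $t$, the value $\E(Y-t)^+=1-t+\E(t-Y)^+$ tends to $\psi(t)$ as $B\to\infty$. We can therefore fix $B$ with $\CVaR_\beta(Y)\ge(1-\delta)\pi(\beta)$. Let $\varphi(Y)\in[0,1]$ satisfy $\E\varphi(Y)\le\beta$ and $\E[\varphi(Y)Y]=\beta\CVaR_\beta(Y)$.

We reduce from label cover \cite{ALMSS98,Raz98}. For every $\zeta>0$, there is a constant $R$ for which the following is NP-hard. We are given a bipartite graph with sides $U,V$, in which all vertices of $U$ have the same degree, and a map $p_e:[R]\to[R]$ for each edge. We must distinguish whether some labeling $\ell$ satisfies $p_e(\ell(v))=\ell(u)$ on all edges $e=uv$, or whether every labeling does so on at most a $\zeta$-fraction. We take $\zeta=\delta/B^2$.

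The chain has a bundle for each $v\in V$, with one edge for each label. An element $\omega$ consists of a vertex $u\in U$, a sequence of edges $e_s=uv_s$ for $s\in[B]$ with repetitions allowed, and a map $h:[R]\to[B]$. The edge for label $r$ in bundle $v$ has load
\[|\{s\in[B]:v_s=v,\ h(p_{e_s}(r))=s\}|.\]
A path is a labeling $\ell$ of $V$. Its load is $\sum_sI_s$, where $I_s$ indicates that $h(r_s)=s$ for $r_s=p_{e_s}(\ell(v_s))$. The mean load is $1$. If all constraints are satisfied, all $r_s$ coincide, and the path is flat.

In the negative case, fix a path. For $s\ne s'$,
\[\Pr[r_s=r_{s'}]=\E_u\sum_r\Pr[r_s=r\mid u]^2\le\E_u\max_r\Pr[r_s=r\mid u]\le\zeta.\]
Thus the $r_s$ are pairwise distinct with probability at least $1-\delta$. Let $w=\varphi(\sum_sI_s)$ on this event, and $w=0$ otherwise. Given a sequence of edges with distinct $r_s$, the $I_s$ are independent with mean $1/B$. It follows that $\E w\le\beta$. By symmetry, each $wI_s$ has conditional mean $\beta\CVaR_\beta(Y)/B$.

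The load of $\px'$ is the sum of those $I_s$ for which $\px'$ meets the bundle of $v_s$. The expected fraction of such positions $s$ equals $\E\,\pd_\omega^\top\px'$. Discarding the sequences with repeated $r_s$ lowers this expectation by at most $\delta$, which proves the claim.
\end{proof}

\paragraph{From load systems to trees.}
Both lower bounds use the same construction. Its parameters are $\gamma\in(0,1)$, $Q\ge1$ and a rational distribution with full support on the set $\{0,1\}^D$ of \emph{types}. For types $a,b$, put
\[\Delta(a,b)=\gamma\,|\{s:a_s=0,\,b_s=1\}|+(1-\gamma)\,|\{s:a_s=1,\,b_s=0\}|.\]
Replace each edge $e$ by $K$ parallel \emph{copies} $(e,b)$, one for each type $b$. Add $D$ \emph{signal} edges, parallel to the copies of one arbitrary edge. Every path then projects to a path of the load system, and a chain remains a chain.

A sample is a pair $(a,\bm\omega)$ of a type and a vector $\bm\omega=(\omega_b)_b\in\Omega^K$. We repeat samples so that $a$ has the given distribution and $\bm\omega$ is uniform and independent of $a$. Further repetition makes $N$ larger than any given constant. In sample $(a,\bm\omega)$,
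\[\text{copy }(e,b)\text{ costs }\Delta(a,b)\,d_{\omega_b,e},\qquad\text{and signal edge }s\text{ costs }Q+Ma_s.\]
We choose $M$ so large that in each sample, the costs of all copies add up to at most $\lambda^2M$. Then $M$ is indeed the largest length of a range. Finally, we set $\Gamma=\lambda DNM$.

\begin{lemma}\label{lem:yes}
If the load system has a flat path, then $\OPT\le\lambda DN$.
\end{lemma}

\begin{proof}
At level $s$, query signal edge $s$ with threshold $Q+\gamma M$. The leaves correspond to the types. In leaf $b$, place the flat path, using the copies of type $b$. A sample of type $a$ has distance $M\Delta(a,b)$ from this leaf and pays $\Delta(a,b)$ there. The total cost is therefore at most $\Gamma/M$.
\end{proof}

\begin{theorem}\label{thm:path}
Fix $D\ge1$, a rational $\lambda\in(0,1/4)$ and $C\ge1$. For shortest paths in square grids with edges directed north and east, nonnegative costs and $H>0$, it is NP-hard to distinguish the following cases.
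\begin{itemize}
\item[(a)] $\OPT\le4\lambda H$.
\item[(b)] Every map $\R^n\to\X$ has worst-case cost at least $H$, even for the budget $\Gamma/C$.
\end{itemize}
Hence, unless P${}={}$NP, no polynomial-time algorithm approximates \eqref{RIT} within a constant factor smaller than $1/(4\lambda)$. Both claims remain true if $N$ must exceed any given constant.
\end{theorem}

\begin{proof}
Take a load system from Lemma~\ref{lem:branch} with $\delta=\lambda/(2CK)$. Apply the construction with uniform types, $\gamma=1/2$, $Q=\lceil CD/\lambda\rceil$ and $N\ge2C/\lambda$.

We draw the resulting series-parallel graph in a grid rectangle, with its terminals in the southwest and northeast corners. A single edge is drawn as one grid edge. For a series composition, we join two rectangles at their corners. For a parallel composition, we place them in the northwest and southeast corners of a rectangle whose width and height exceed the respective sums by one. We connect their terminals to the new ones along the boundary. A final straight segment makes the drawing square. All connecting edges cost $0$, and all unused grid edges cost $Q$, in every sample. This changes neither $M$ nor any distance between samples.

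Call signal edges and unused edges \emph{expensive}. For every $b$, the mean of $\Delta(a,b)$ over $a$ is $D/4$. Every path without expensive edges thus has total cost $DN/4$, and all other paths cost more. So $H=DN/4$. If there is a flat path, Lemma~\ref{lem:yes} gives (a).

In the negative case, consider any map, and let $\px$ be its output on $\pc_1$. Two samples have distance at most $DM+2\lambda^2M\le2DM$. With budget $\Gamma/C$, the adversary can therefore make any $\lfloor\lambda N/(2C)\rfloor$ samples look like $\pc_1$. If $\px$ has an expensive edge, the resulting cost is at least $Q\lambda N/(4C)\ge H$. Otherwise, $\px$ has positive cost in $(a,\bm\omega)$ only if its projection has positive load under some $\omega_b$. There are at most $K\delta N=\lambda N/(2C)$ such samples. Moving all of them causes a cost of at least $\sum_j\pc_j^\top\px=H$. This gives (b).

Finally, $F(T)$ can be computed in polynomial time. By Lemma~\ref{lem:relax}, it estimates $\val(T)$ arbitrarily well for large $N$. An algorithm with a smaller factor would thus separate (a) from (b).
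\end{proof}

For chains, we choose the parameters so that Lemma~\ref{lem:geo}(b) is nearly tight. Most samples have type $0$. The few remaining samples force the tree to keep a separate solution for each other type.

\begin{theorem}\label{thm:matroid}
Fix $D\ge1$ and a rational $\lambda\in(0,1/4)$, and let $\alpha=\pi(\lambda/2^{D-1})$. Unless P${}={}$NP, no polynomial-time algorithm approximates \eqref{RIT} for spanning trees with nonnegative costs within a constant factor smaller than
\[\alpha-7D2^D\alpha^2\lambda^{1/3},\]
even if $N$ must exceed any given constant.
\end{theorem}

\begin{proof}
Let $\beta=2\lambda/K$, and choose a rational $\delta\in[\lambda^{1/3},\frac32\lambda^{1/3}]$. Then $2\lambda\le\delta$. Put $m=KD\alpha\delta$. Since $KD\alpha\ge2$, we have $7\delta+m\le7KD\alpha\lambda^{1/3}$. We may assume that the right-hand side is less than one, as there is nothing to prove otherwise.

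Take a load system from Lemma~\ref{lem:poisson}. Apply the construction with $\gamma=1-\delta$, $Q=1$ and $N\ge1/(\delta\lambda)$. Each type $a\ne0$ has probability $\delta/K$, so type $0$ has probability at least $1-\delta$. In the positive case, $\OPT\le\lambda DN$. We show that in the negative case, every tree $T$ satisfies
\begin{equation}\label{eq:goal}
\val(T)\ge(1-7\delta-m)\,\alpha\lambda DN.
\end{equation}
The claim then follows as in the last paragraph of the previous proof. We may assume $\val(T)\le\alpha\lambda DN$.

For each type $b\neq0$, let $\hat\pc^b$ be the observation with signal values $Q+Mb_s$ and zero on all copies. Let $\px^b$ be the projection of $T(\hat\pc^b)$. Let $\px'_b$ consist of the edges $e$ of $\px^b$ for which $T(\hat\pc^b)$ uses the copy $(e,b)$. Put $m_b=1-\E\,\pd_\omega^\top\px'_b$.

\emph{The first attack shows that $m_b\le m$.} The adversary moves all samples of type $b$ to $\hat\pc^b$. This takes a budget of at most $N\lambda^2M<\Gamma$. For an edge $e$ of $\px^b$ outside $\px'_b$, the tree uses a signal edge or a copy of another type. On average over these samples, either choice costs at least $\delta\,\E d_{\omega,e}$. Hence $\val(T)\ge(\delta N/K)\,\delta m_b$, and so $m_b\le KD\alpha\lambda/\delta^2\le m$.

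\emph{The second attack is fractional and uses the samples of type $0$.} Let $w_b$ be the function that Lemma~\ref{lem:poisson} provides for $\px^b$. Assign sample $(0,\bm\omega)$ to the leaf of $\hat\pc^b$ with weight
\[w_b(\omega_b)\prod_{b'\notin\{0,b\}}\big(1-w_{b'}(\omega_{b'})\big).\]
These weights sum to at most one over $b$. Let $|b|$ be the number of ones in $b$, so that $\sum_b|b|=KD/2$. The budget used is at most
\[N\beta\sum_{b\ne0}\big(|b|M+\lambda^2M\big)\le(1+2\lambda^2)\Gamma\le(1+\delta)\Gamma.\]
At the leaf of $\hat\pc^b$, the sample pays at least $(1-\delta)|b|\,\pd_{\omega_b}^\top\px'_b$. The product over $b'$ is independent of $\omega_b$, and its mean is at least $1-K\beta\ge1-\delta$. Lemma~\ref{lem:poisson} now gives
\begin{align*}
F(T,(1+\delta)\Gamma)
&\ge(1-\delta)^3N\sum_{b\ne0}|b|\;\E\big[w_b(\omega)\,\pd_\omega^\top\px'_b\big]\\
&\ge(1-\delta)^4(1-\delta-m)\,\alpha\lambda DN.
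\end{align*}
Passing to $\val(T)$ by \eqref{eq:scale} and Lemma~\ref{lem:relax} loses at most two more factors of $1-\delta$. This proves \eqref{eq:goal}.
\end{proof}

For fixed $D$ and $\lambda\to0$, we have $\alpha\sim\ln(1/\lambda)/\ln\ln(1/\lambda)$. Thus $\alpha$ eventually exceeds $2^D$, and the subtracted term in Theorem~\ref{thm:matroid} tends to zero. Theorems~\ref{thm:alg} and~\ref{thm:matroid} then match up to this term and the arbitrarily small $\epsilon$.

The same lemmas also settle the problem of choosing one risk-averse solution.

\begin{cor}
Fix a rational $\beta\in(0,1)$. Consider minimizing $\CVaR_\beta(\pc_j^\top\px)$ over $\px\in\X$, where costs are nonnegative and $j\in[N]$ is uniform. Unless P${}={}$NP, the infimum of the factors achievable in polynomial time is $1/\beta$ for shortest paths and $\pi(\beta)$ for spanning trees.
\end{cor}

\begin{proof}
A flat path has value $1$. In the negative case of Lemma~\ref{lem:branch} with $\delta=\beta$, every path has value $1/\beta$. In the negative case of Lemma~\ref{lem:poisson}, every path has value at least $(1-\delta)^2\pi(\beta)$.

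The optimal value lies between $H/N$ and $H/(\beta N)$, and the solution of \OneSol{} has value at most $H/(\beta N)$. This gives the factor $1/\beta$. For spanning trees and $H>0$, write the optimal value as $\tau^*+\E(\pc_j^\top\px^*-\tau^*)^+/\beta$. Enumerate multiples of $\epsilon H/N$ to find $\tau\in[\tau^*,\tau^*+\epsilon H/N]$. Apply Lemma~\ref{lem:leaf} with all $\tau_j=\tau$ and an integer $t$ that attains $\pi(\beta)$. The resulting base has value at most $(\pi(\beta)+\epsilon)\tau+\E(\pc_j^\top\px^*-\tau)^+/\beta$. This is within a factor $(1+\epsilon)(\pi(\beta)+\epsilon)$ of the optimum.
\end{proof}

Finally, we consider exact solutions. The reduction starts from the same problem as the hardness proofs for bilevel knapsack problems in \cite{CCLW14}.

\begin{theorem}\label{thm:sigma}
Let $D\ge1$ be fixed and let $\Gamma$ be an arbitrary part of the input. Deciding whether $\OPT$ is at most a given number is $\Sigma_2^p$-hard on chains, and hence for both shortest paths and spanning trees.
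\end{theorem}

\begin{proof}
The following problem is $\Sigma_2^p$-complete \cite{EW13}. Given positive integers $q_1,\dots,q_m$, $R$ and $r\le m$, is some integer in $[R,R+2^r-1]$ not a subset sum of the $q_l$? Put
\[t=R+2^r-1,\quad W=2^r+\sum_lq_l,\quad B=rW+t,\quad S=2(m+r)(r+3)B,\]
and let $\Gamma=(B+\frac12)S$ and $Q=(S+1)B$.

Bundle $0$ has edges $L_0$, $E_0$ and a signal edge. Bundle $i\in[r]$ has edges $L_i,E_{i,0},E_{i,1}$. There are $2r+m$ \emph{test} samples, each with a weight. Test $(i,b)$ has weight $W+b2^{i-1}$ and this cost on $E_{i,b}$. Test $l$ has weight $q_l$ and this cost on $E_0$. In a test of weight $w\le B$, the signal edge costs $Q-Sw\ge B$. One further sample, the \emph{anchor}, has cost $B$ on every $L_i$ and cost $Q+\Gamma+1$ on the signal edge. All other costs are zero.

For $z\in\{0,1\}^r$, let $E(z)$ be the path formed by $E_0$ and the edges $E_{i,z_i}$. On this path, the tests $(i,z_i)$ and all tests $l$ pay their weights, and the other samples pay nothing. By the choice of $W$, a set of paying tests with total weight $B$ must contain every $(i,z_i)$. Such a set therefore exists if and only if $t-\sum_iz_i2^{i-1}$ is a subset sum of the $q_l$. As $z$ varies, this number runs through $[R,R+2^r-1]$.

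Suppose that no such set exists for some $z$. Split on the signal edge at $Q$, with the path of all $L_i$ on the left and $E(z)$ on the right. The anchor cannot cross the threshold. The tests that cross have total weight at most $B$, and the paying ones among them cannot total exactly $B$. Thus $\OPT\le B-1$.

Suppose instead that such a set exists for every $z$, and let $T$ be any tree. Let $\hat\pc$ be the anchor with its signal value lowered to $Q+1$. If $T(\hat\pc)$ contains the signal edge or some $L_i$, moving the anchor to $\hat\pc$ causes a cost of at least $B$. Otherwise, $T(\hat\pc)=E(z)$ for some $z$. A test of weight $w$ has distance at most $Sw+(r+3)B$ from $\hat\pc$. Moving paying tests of total weight $B$ to $\hat\pc$ thus needs a budget of at most $SB+S/2=\Gamma$. Hence $\OPT\ge B$.
\end{proof}

Unless $\mathrm{NP}=\Sigma_2^p$, it is therefore impossible to construct in polynomial time a mixed-integer linear program with optimal value $\OPT$. This supports the choice of an iterative exact method in \cite{GHM24}.

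\section{Conclusion}\label{sec:conclusion}

For nonnegative costs, a fixed depth, a fixed relative budget $\lambda<1/4$ and many samples, a robust tree can improve on a single solution by a factor of essentially at most $1/(4\lambda)$. For shortest paths, it is NP-hard to tell whether all or none of this gain is available. For matroids, an efficient algorithm comes within a factor of about $\ln(1/\lambda)/\ln\ln(1/\lambda)$ of the best tree when $\lambda$ is small. For spanning trees, its guarantee is optimal up to a vanishing additive term, unless P${}={}$NP. These are worst-case statements, so they are consistent with the gains observed on random grids in \cite{GHM24}.

Three questions remain open. For matroids, our bounds do not meet when $\lambda$ is moderate or $2^D$ exceeds the Poisson term. The algorithm covers the selection problem, but our lower bound does not. Finally, the guarantees need $\lambda N$ to be large, so budgets that can corrupt only a few samples require a separate analysis.

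\end{document}
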